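# Convex-area-wise Linear Regression in Dimension d ≥ 15 Has Approximation Threshold d under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex-area-wise linear regression (CALR), proposed by Lyu and Li, fits a dataset in $\mathbb R^d$ with one linear model on each of $M$ disjoint convex areas and a default linear model elsewhere. Their efficient algorithms assume that some such model fits the data almost exactly, and they leave general datasets open. This paper studies how well the mean squared error can be approximated on general datasets. For fixed $d$, $M$ and $\eta>0$, the ratio $d+\eta$ is achieved in polynomial time. For every fixed $d\ge17$, the ratio $d-2-\eta$ is NP-hard. For every fixed $d\ge15$, the ratio $d-\eta$ is NP-hard if the Unique Games Conjecture holds. Both lower bounds hold for one area and responses in $\{0,1\}$, even if the algorithm may output any fixed number of areas. The proof turns all induced copies of a certain $d$-cell grid pattern into facets of a $d$-polytope, and shows that vertex cover stays hard when every hyperedge has this pattern.

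## 1 Introduction

Multiple-model linear regression describes a dataset $DS=\{(x_i,y_i)\mid x_i\in\mathbb R^d,\ y_i\in\mathbb R,\ 1\le i\le n\}$ by several linear functions, each responsible for one part of the space. In convex-area-wise linear regression (CALR), introduced by Lyu and Li [13], the parts are $M$ disjoint convex polyhedra with any number of facets, together with the rest of the space. They give an exponential-time enumeration for $M=1$, and faster algorithms for *convex-area separable* datasets, on which some model has a small error at every point. They list approximate algorithms and non-separable datasets as future work.

It is therefore natural to ask how close to the optimum a polynomial-time algorithm can get once separability is dropped. The existing results do not answer this, for the following reasons.

1. Lauer [12] shows that piecewise affine regression is NP-hard when $d$ is part of the input. His regions are pairwise linearly separable, and the problem is polynomial when $d$ and the number of regions are fixed. The default region of CALR is not of this kind.

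2. Abam, Lavasani and Pankratov [1] prove hardness for finding a convex polytope of maximum weight, by placing negative points on the edges of a polytope. This is the closest earlier work. Using larger faces, their idea encodes vertex cover in arbitrary $k$-uniform hypergraphs, where the gap is at most $k$. But this requires every $k$ vertices to span a face, which forces $k\le\lfloor d/2\rfloor$ unless the polytope is a simplex [17].

3. Dobbins and Lee [6] construct polytopes whose facets cannot be hit without using almost all vertices. This is an extremal result and gives no hardness reduction.

4. Unbounded hardness gaps are known for hitting halfspaces in $\mathbb R^6$ [7] and for hitting lines [18]. They cannot carry over to CALR, which has a constant-factor approximation for fixed $d$ and $M$, as shown below. CALR calls for a gap close to the *size* of the sets to be hit, in a dimension no larger than that size.

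This paper passes the barrier $\lfloor d/2\rfloor$. Its contributions are the following, where $d$, $M\ge1$ and $\eta>0$ are fixed.

- A polynomial-time algorithm with ratio $d+\eta$ is given for all rational datasets (Theorem 1). It combines standard tools, and it shows that the lower bound is tight.
- Polytopes are constructed in which every induced copy of a suitable $d$-cell grid pattern is a facet (Lemma 4). Vertex cover is shown to remain hard for hyperedges of this shape (Theorem 2 and Lemma 5).
- The ratio $d-2-\eta$ is proved NP-hard for $d\ge17$. Under the Unique Games Conjecture (UGC) [10], the ratio $d-\eta$ is proved NP-hard for $d\ge15$. Both bounds hold even if the algorithm may use any fixed number of additional areas (Theorem 3).

Section 2 states the problem and defines the patterns. Section 3 presents the algorithm, Section 4 proves the lower bound, and Section 5 concludes. The proof of Theorem 2 is given in Appendices A–C.

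## 2 Preliminaries and Problem Definition

This section fixes the regression problem and the grid patterns. Write $[N]=\{1,\dots,N\}$. The *density* of a subset of a finite set is the fraction of elements that it contains.

### 2.1 Approximate Convex-area-wise Linear Regression

**Definition 1 (Model with $M$ areas [13]).** A model $f$ consists of pairwise disjoint convex polyhedra $C_1,\dots,C_M\subseteq\mathbb R^d$, possibly empty, and affine functions $f_0,\dots,f_M$. It equals $f_j$ on $C_j$, and it equals the default function $f_0$ outside all areas.

Let $SSE(f)=\sum_i(f(x_i)-y_i)^2$, which is $n$ times the mean squared error. Let $OPT_M$ be its minimum over models with $M$ areas. The minimum exists because the areas induce only finitely many partitions of the data.

**Definition 2 ($\alpha$-approximate CALR).**

**Input:** A dataset $DS$ with rational entries written in binary.

**Output:** A model $f$ with $M$ areas such that $SSE(f)\le\alpha\cdot OPT_M$.

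Throughout, $d$ and $M$ are constants.

### 2.2 Diagrams

A *diagram* with row lengths $s=s_1\ge\dots\ge s_t\ge1$ is the set of cells $\Delta=\{(i,j)\mid i\in[t],\ j\in[s_i]\}$. A cell is also viewed as an edge joining its row to its column.

**Definition 3 (Induced copy).** Let $V\subseteq[N]^2$. Suppose that $\tau_1,\dots,\tau_t$ are distinct rows, that $u_1,\dots,u_s$ are distinct columns, and that $(\tau_i,u_j)\in V$ exactly when $(i,j)\in\Delta$. Then $\{(\tau_i,u_j)\mid(i,j)\in\Delta\}$ is an *induced copy* of $\Delta$ in $V$. The rows and columns may be in any order.

**Definition 4 (Admissible diagram).** A diagram is *admissible* if one cell of every row can be marked R, and one cell of every column can be marked C, so that no cell is marked twice and the unmarked cells connect all rows and columns.

**Lemma 1.** *For every $k\ge15$ there is an admissible diagram $\Delta_k$ with $k$ cells, $t\ge3$ rows and $s$ columns, where $3\le s\le k/2$. Adding a last row of length 2 gives an admissible diagram $\Delta_k^+$ with $k+2$ cells.*

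*Proof.* For $k=15$ and $k=16$, take

$$
\begin{matrix}
\cdot&\mathrm C&\mathrm R&\cdot&\mathrm C\\
\cdot&\cdot&\mathrm C&\mathrm R&\cdot\\
\mathrm C&\cdot&\cdot&\mathrm C&\mathrm R
\end{matrix}
\qquad\text{and}\qquad
\begin{matrix}
\mathrm R&\mathrm C&\cdot&\cdot\\
\cdot&\mathrm R&\mathrm C&\cdot\\
\cdot&\cdot&\mathrm R&\mathrm C\\
\mathrm C&\cdot&\cdot&\mathrm R
\end{matrix}
$$

For $k\ge17$, write $k-15$ as a sum of threes and twos, and append columns of these heights to the first diagram. Mark one cell of each new column C. For $\Delta_k^+$, mark one cell of the new row R. Each new row or column keeps an unmarked cell, which joins it to the rest. ∎

## 3 Algorithm and Analysis

This section gives the algorithm apxCALR. A sub-algorithm for a single area is presented first.

### 3.1 Constructing One Area

Let $P$ be a set of data points with rational weights $w_i$, and let $\operatorname{conv}(P)$ be the convex hull of their positions $x_i$. Call a point *red* if $w_i>0$ and *blue* otherwise. For a convex set $C$, let $\operatorname{pen}(C)$ be the sum of $|w_i|$ over the red points outside $C$ and the blue points inside $C$.

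**Algorithm 1: area$(P,w,o)$**

**Input:** $P$, the weights $w$, and the position $o$ of one point of $P$. **Output:** A polytope.

1. Minimize $\sum_i|w_i|z_i$ over $z\in[0,1]^P$, subject to $z_b+\sum_{r\in\sigma}z_r\ge1$ whenever $b$ is blue, $\sigma$ is a set of at most $d$ red points, and $x_b\in\operatorname{conv}(\{o\}\cup\sigma)$.
2. For $0<\theta<1/d$, let $C_\theta=\operatorname{conv}(\{o\}\cup\{x_r\mid r\text{ red},\ z_r<\theta\})$.
3. Return a set $C_\theta$ of least penalty.

This is threshold rounding of a covering program [9]. Fixing $o$ and varying the threshold bring the ratio down to $d$.

**Lemma 2.** *Algorithm 1 runs in polynomial time. It returns $C\subseteq\operatorname{conv}(P)$ with $\operatorname{pen}(C)\le d\cdot\operatorname{pen}(C^*)$ for every convex set $C^*$ containing $o$.*

*Proof.* The program has $O(n^{d+1})$ constraints, and there are at most $n+1$ different sets $C_\theta$. The indicator vector of the points penalized by $C^*$ is feasible. Hence the optimal value is at most $\operatorname{pen}(C^*)$.

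Draw $\theta$ uniformly from $(0,1/d)$. A red point $r$ lies outside $C_\theta$ with probability at most $dz_r$.

Suppose that a blue point $b$ lies in $C_\theta$. Then $x_b$ lies in the convex hull of $o$ and at most $d$ red points with $z_r<\theta$. This is clear if $x_b=o$. Otherwise, follow the ray from $o$ through $x_b$ to its last point in $C_\theta$, and apply Carathéodory's theorem in a proper face containing that point. The corresponding constraint gives $z_b\ge1-d\theta$, an event of probability at most $z_b$.

Therefore $\mathbb E[\operatorname{pen}(C_\theta)]\le d\sum_i|w_i|z_i$. ∎

### 3.2 The Algorithm for CALR

The affine functions are taken from a short list. It is built from bases of maximum volume, as for barycentric spanners [3].

**Lemma 3.** *For fixed $\delta>0$, a list $\mathcal G$ of affine functions with the following property can be computed in polynomial time. The functions of any optimal model can be replaced by members of $\mathcal G$, keeping the areas, so that $SSE\le(1+\delta)^2OPT_M$.*

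*Proof.* The number $OPT_M$ is a sum of $M+1$ rational least-squares values, so it has polynomial bit length. If it is positive, then one of polynomially many powers of two, say $h$, satisfies

$$h\le\frac{\delta\sqrt{OPT_M/n}}{d+1}<2h .$$

Enumerate all candidates for $h$, all sets $B$ of data points with affinely independent positions, and all integers $m_i$ ($i\in B$) with $|m_i|\le2(d+1)\sqrt n/\delta$. For each choice, add to $\mathcal G$ one rational affine function $g$ with $g(x_i)=y_i+m_ih$ on $B$.

Let $D_j$ be the data points on which the optimal model uses $f_j$. Among the vectors $(1,x_i)$ with $i\in D_j$, choose a basis $B$ of their span with maximum volume. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$.

Every residual of $f_j$ on $B$ has absolute value at most $\sqrt{OPT_M}$. Rounding these residuals towards zero to multiples of $h$ gives $g_j\in\mathcal G$ with $|g_j-f_j|\le(d+1)h$ on $D_j$. So the whole residual vector moves by at most $\delta\sqrt{OPT_M}$ in Euclidean norm. If $OPT_M=0$, the choice $m_i=0$ gives $g_j=f_j$ on $D_j$. ∎

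Disjointness is obtained by enumerating separating hyperplanes, as in [2, 12]. A *split* is an ordered partition of the data by a hyperplane that contains no $x_i$. There are $O(n^d)$ splits. They can be listed in polynomial time by inserting the points one at a time and testing each extension by linear programming.

**Algorithm 2: apxCALR$(DS,M,\delta)$**

**Input:** Any rational dataset. **Output:** A model with $M$ areas.

1. Enumerate $m\in\{0,\dots,M\}$, functions $g_0,\dots,g_m\in\mathcal G$, and one split for every pair $1\le j<j'\le m$, with one side assigned to each index.
2. For $j\in[m]$, let $P_j$ be the data on the side of $j$ in all its splits. Enumerate a point $o_j$ of each $P_j$.
3. For $j\in[m]$, give $i\in P_j$ the weight $w_i=(g_0(x_i)-y_i)^2-(g_j(x_i)-y_i)^2$, and set $C_j=\text{area}(P_j,w,o_j)$.
4. Among all models so obtained, return one of least $SSE$.

**Theorem 1.** *For fixed $d\ge1$, $M\ge1$ and $\eta>0$, the $(d+\eta)$-approximate CALR problem can be solved in polynomial time.*

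*Proof.* Algorithm 2 examines polynomially many choices. For each choice, the sets $\operatorname{conv}(P_j)$ are pairwise disjoint, and $\operatorname{conv}(P_j)$ contains no data point outside $P_j$. So any polytopes $C_j\subseteq\operatorname{conv}(P_j)$ give a valid model, with

$$SSE=E_0+\sum_{j=1}^m\operatorname{pen}_j(C_j).$$

Here $E_0\ge0$ does not depend on the $C_j$. It charges each point of $P_j$ the smaller of its squared errors under $g_0$ and $g_j$, and each other point its squared error under $g_0$.

Take an optimal model, discard the areas without data, and shrink each remaining area to the convex hull of its data. These hulls are pairwise strictly separable, by hyperplanes that avoid all $x_i$. One enumerated choice consists of the resulting splits, the functions from Lemma 3, and a data point in each hull. For this choice, Lemma 2 gives $SSE\le d(1+\delta)^2OPT_M$. It remains to take $\delta$ small. ∎

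## 4 Lower Bound and Analysis

This section shows that the ratio in Theorem 1 is essentially optimal. It constructs a polytope, then a hard hypergraph whose edges are facets of that polytope, and finally the dataset.

### 4.1 Turning Diagrams into Facets

Let $\Phi:V\to\mathbb R^d$. Call $e\subseteq V$ *exposed* if the points $\Phi(v)$, $v\in e$, are affinely independent, and some affine function vanishes at them and is positive at $\Phi(v)$ for all $v\in V\setminus e$.

The starting point is classical. Squares of polynomials expose faces on the moment curve [17], and sums of such curves expose product sets [15]. However, these product sets are affinely dependent, and a square spends two dimensions on each root. The next proof perturbs the points so that both dimensions contribute to affine independence. The search for such a perturbation was prompted by the theorem of Dobbins and Lee [6].

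**Lemma 4.** *Fix an admissible diagram $\Delta$ with $d$ cells, $t\ge3$ rows and $s\ge3$ columns. Given $V\subseteq[N]^2$, one can compute in time polynomial in $N$ a map $\Phi:V\to\mathbb Q^d$ under which the following sets are exposed:*

*(1) every induced copy of $\Delta$ in $V$;*

*(2) every set of three points in distinct rows such that no other point of $V$ has both its row and its column among theirs.*

*Proof.* Admissibility gives $m:=d-(2t+2s-1)\ge0$. Assume $N\ge2$.

*Choice of parameters.* Give each $v\in V$ parameters $\alpha_v,\beta_v,\xi_{v,1},\dots,\xi_{v,m}$. For an induced copy $e$ with rows $\tau_i$ and columns $u_j$, let $A_e$ be the matrix of the $d$ linear forms

$$a_i+b_j+\alpha_va'_i+\beta_vb'_j+\sum_{l=1}^m\xi_{v,l}\,c_l,\qquad v=(\tau_i,u_j)\in e. \tag{1}$$

Here $b_s=0$, so there are $t+(s-1)+t+s+m=d$ unknowns.

The determinant of $A_e$ is a nonzero polynomial in the parameters. To see this, choose a spanning tree of unmarked cells. Exactly $m$ unmarked cells remain. Let $\xi_{\cdot,l}$ be the indicator of the $l$-th of them, let $\alpha$ indicate the R cells, and let $\beta$ indicate the C cells. Suppose that all forms (1) vanish. The tree and $b_s=0$ force all $a_i$ and $b_j$ to be zero. Each other cell then forces its own unknown $a'_i$, $b'_j$ or $c_l$ to be zero.

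There are at most $N^{t+s}$ such determinants, each of constant size and degree at most $d$. Fix the parameters one at a time. Each determinant becomes identically zero for at most $d$ values of the current parameter, so some value in $\{0,\dots,dN^{t+s}\}$ keeps all of them nonzero. At the end, every $A_e$ is an invertible integer matrix. The entries of $A_e$ and $A_e^{-1}$ are polynomially bounded in $N$.

*The map.* Let $\theta=N^{-C}$, where $C$ is a sufficiently large integer depending only on $\Delta$. For $v=(\tau,u)$, put $X=\tau+\theta\alpha_v$ and $Y=u+\theta\beta_v$, and define

$$\Phi(v)=\bigl(X,\dots,X^{2t-1},\ Y,\dots,Y^{2s-1},\ X^{2t}+Y^{2s},\ \xi_{v,1},\dots,\xi_{v,m}\bigr).$$

This point has $(2t-1)+(2s-1)+1+m=d$ coordinates. Below, $O(\cdot)$ hides factors polynomial in $N$ that do not depend on $C$.

*Part (1).* Fix $e$. Let $\phi_1,\dots,\phi_t$ be the Lagrange basis polynomials for the nodes $\tau_1,\dots,\tau_t$, and let $\psi_1,\dots,\psi_s$ be those for $u_1,\dots,u_s$. Consider the $d$ functions

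$$\phi_i(X),\qquad\psi_j(Y)\ \ (j<s),\qquad\frac{(X-\tau_i)\phi_i(X)^2}{\theta},\qquad\frac{(Y-u_j)\psi_j(Y)^2}{\theta},\qquad\xi_{v,l}. \tag{2}$$

Their degrees are at most $2t-1$ in $X$ and $2s-1$ in $Y$, so each is an affine function of $\Phi(v)$. Each is $O(1/\theta)$ on all of $V$.

At a point $v$ in row $\tau_i$, the function $(X-\tau_i)\phi_i(X)^2/\theta$ equals $\alpha_v+O(\theta)$. In the other rows of $e$ it is $O(\theta)$, because $\phi_i(X)=O(\theta)$ there. The same holds for columns. Hence the matrix of values of (2) on $e$ is $A_e+O(\theta)$. It is invertible, and its inverse is $O(1)$. In particular, the points of $\Phi(e)$ are affinely independent.

Now let

$$h=\prod_{i=1}^t(X-\tau_i)^2+\prod_{j=1}^s(Y-u_j)^2 .$$

Both products are monic, so $h$ is also an affine function of $\Phi(v)$. On $e$ we have $h=O(\theta^2)$. Since $e$ is induced, every other point of $V$ lies outside its rows or outside its columns. Thus $h\ge1-O(\theta)$ on $V\setminus e$.

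Let $g$ be the combination of the functions (2) that agrees with $h$ on $e$. Its coefficients are $O(\theta^2)$, so $g=O(\theta)$ on all of $V$. Then $h-g$ vanishes on $e$ and is positive on $V\setminus e$.

*Part (2).* Take monic polynomials $p$ and $q$, of degrees $t$ and $s$, whose sets of roots are the $X$-values and the $Y$-values of the three points. All perturbations are smaller than $1/2$, so $X$ determines the row and $Y$ determines the column. Hence $p(X)^2+q(Y)^2$ vanishes at exactly these three points of $V$. They are affinely independent because their $X$-values differ and $X,X^2$ are coordinates of $\Phi$. ∎

### 4.2 Hard Hypergraphs on a Grid

Known hardness results for hypergraph vertex cover [4, 11] do not control the shape of the edges. The next theorem does.

Let $\Delta$ have $t$ rows and $s$ columns, and let $T$ and $Q$ be finite sets of rows and columns. A *frame* is a tuple $(\tau_1,\dots,\tau_t;u_1,\dots,u_s)\in T^t\times Q^s$, in which entries may repeat. Its *trace* is $\{(\tau_i,u_j)\mid(i,j)\in\Delta\}$.

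**Theorem 2.** *Fix $k\ge15$ and $\eta,\varepsilon\in(0,1)$. Either let $\Delta=\Delta_k^+$, or assume the UGC and let $\Delta=\Delta_k$. Given $T$, $Q$ and a list of frames, it is NP-hard to distinguish the following cases.*

*YES: Some subset of $T\times Q$ of density at most $1/k+\eta$ meets every trace.*

*NO: Every subset of $T\times Q$ of density at least $\varepsilon$ contains a trace.*

The proof is in Appendices A–C. Its main point is that $Q$ is fixed before the label set of the underlying constraint system. A dense set then uses one tuple of columns in a constant fraction of the rows, and this constant does not depend on the number of labels.

Lemma 4 needs induced copies. They are obtained by replacing each grid cell with a fixed block.

**Lemma 5.** *Under the hypotheses of Theorem 2, given $V\subseteq[N]^2$ and a family $E$ of induced copies of $\Delta$ in $V$, with $N$ in unary, it is NP-hard to distinguish the following cases.*

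*YES: Some subset of $V$ of density at most $1/k+\eta$ meets every member of $E$.*

*NO: Every subset of $V$ of density at least $\varepsilon$ contains a member of $E$.*

*Proof.* Let $G=\{(\chi,\kappa)\mid\kappa\in\chi\subseteq[K]\}$ for a large constant $K$.

*Claim.* If $G'\subseteq G$ has density at least $\varepsilon/2$, then there are distinct $\chi_1,\dots,\chi_t$ and distinct $\kappa_1,\dots,\kappa_s$ with $(\chi_i,\kappa_j)\in G'$ for $(i,j)\in\Delta$ and $(\chi_i,\kappa_j)\notin G$ for $(i,j)\notin\Delta$.

Choose the $\chi_i\subseteq[K]$ independently and uniformly. For $h\in[t]$, let

$$L_h=\{\kappa\mid(\chi_i,\kappa)\in G'\text{ for all }i\le h\}.$$

Put $\nu=\frac12(\varepsilon/4)^t$. Jensen's inequality gives $\mathbb E|L_t|\ge2\nu K$. So with probability at least $\nu$, the set $L_t$, and hence every $L_h$, has at least $\nu K$ elements.

Given $\chi_1,\dots,\chi_h$, each element of $L_h$ avoids $\chi_{h+1}\cup\dots\cup\chi_t$ independently with probability at least $2^{-t}$. Hence the probability that $|L_h|\ge\nu K$ while fewer than $s$ of its elements do so tends to zero as $K\to\infty$, uniformly in $G'$. So does the probability that two of the $\chi_i$ coincide.

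For large $K$, some outcome therefore has distinct $\chi_i$ and at least $s$ such elements for every $h$. Choose distinct $\kappa_j$ among them, taking for $h$ the height of column $j$. This proves the claim.

Apply Theorem 2 with $\varepsilon_1=\frac\varepsilon2\,2^{-|G|}$ in place of $\varepsilon$. The new rows are the pairs $(\tau,\chi)$ and the new columns are the pairs $(u,\kappa)$. Let $V$ consist of the cells with $\kappa\in\chi$, so that $V$ is identified with $(T\times Q)\times G$. Let $E$ consist of all induced copies of $\Delta$ whose rows and columns project to a listed frame.

In the YES case, if $Z$ meets every trace, then $Z\times G$ meets every member of $E$ and has the same density.

In the NO case, let $I\subseteq V$ have density at least $\varepsilon$. For at least an $\varepsilon/2$ fraction of the pairs $(\tau,u)$, the fibre of $I$ has density at least $\varepsilon/2$ in $G$. So one such fibre $G'$ occurs for at least an $\varepsilon_1$ fraction of all pairs. These pairs contain the trace of a frame $(\tau_1,\dots,\tau_t;u_1,\dots,u_s)$. By the claim, the rows $(\tau_i,\chi_i)$ and columns $(u_j,\kappa_j)$ give a member of $E$ inside $I$. ∎

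### 4.3 The Lower Bound for CALR

As in [1], points with response 0 are placed inside the faces that represent edges. Further points prevent the default function from taking over the role of an area.

**Theorem 3.** *Either let $d\ge17$ and $k=d-2$, or assume the UGC and let $d\ge15$ and $k=d$. Fix $M'\ge1$ and $\eta>0$. Given $B>0$ and a dataset with distinct $x_i\in\mathbb Q^d$ and $y_i\in\{0,1\}$, it is NP-hard to distinguish $OPT_1\le B$ from $OPT_{M'}>(k-\eta)B$.*

*Proof.* Let $\Delta$ be $\Delta_k^+$ in the first case and $\Delta_k$ in the second. It has $d$ cells in both cases. Fix a rational $\delta\in(0,1)$ with $(1-\delta)^3>(k-\eta)(1/k+\delta)$. Take $(V,E)$ from Lemma 5, with densities $1/k+\delta$ in the YES case and $\delta/M'$ in the NO case. Put $B=(1/k+\delta)|V|$.

*The dataset.* Let $L=6M'+\lceil5/\delta^2\rceil$. Add the *anchors* $a_l=(N+l,N+l)$, $l\in[L]$, to the grid, and apply Lemma 4 to $V^*=V\cup\{a_1,\dots,a_L\}$. The members of $E$ remain induced, so they are exposed. Every triple $\{v,a_l,a_{l'}\}$ with $v\in V$ and $l\ne l'$ is exposed as well.

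Call a data point *red* if its response is 1 and *blue* if it is 0. The dataset has four kinds of points.

1. For each $v\in V$, the red point $\Phi(v)$.
2. For each $e\in E$, a set of $\lceil|V|/\delta^2\rceil$ distinct rational blue points in the relative interior of $\operatorname{conv}\Phi(e)$.
3. For $v\in V$, $l\in[L]$ and $r\in\{\frac13,\frac23\}$, the blue point $b(v,l,r)=(1-r)\Phi(v)+r\Phi(a_l)$.
4. For $v\in V$, $l<l'$ and $r\in\{\frac13,\frac23\}$, the red midpoint of $b(v,l,r)$ and $b(v,l',r)$.

The points of kinds 3 and 4 are the *helpers* of $v$. The construction takes polynomial time.

Each data point lies in the convex hull of the image of an exposed set. It therefore has a unique representation as a convex combination of the points $\Phi(w)$, $w\in V^*$. Call the support of this representation its *carrier*. Uniqueness also shows that all data points are distinct.

*YES case.* Let $Z\subseteq V$ meet every member of $E$, with $|Z|\le B$. Let $C_1$ be the convex hull of all red points except $\Phi(Z)$, and put $f_1=1$ and $f_0=0$.

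If a blue point lay in $C_1$, its carrier would be a union of carriers of these red points. For a point of kind 2, the carrier $e$ contains no anchor, so this would give $e\subseteq V\setminus Z$, which is false. For a point of kind 3, the carrier contains exactly one anchor, whereas a union of red carriers contains none or at least two. Hence only points of $\Phi(Z)$ have an error, and $SSE\le B$.

*NO case.* Take any model with $M'$ areas, and define

$$I_j=\{v\in V\mid\Phi(v)\in C_j,\ f_j(\Phi(v))>\delta\},\qquad j\in[M'].$$

If some $I_j$ contains a member $e$ of $E$, then the blue points of $e$ lie in $C_j$ and receive predictions above $\delta$. In that case $SSE\ge|V|$.

Otherwise $|I_j|<\delta|V|/M'$ for all $j$, so at least $(1-\delta)|V|$ vertices lie in no $I_j$. We show that each such $v$ contributes at least $(1-\delta)^2$, counting the errors at $\Phi(v)$ and at its helpers. This is immediate if $\Phi(v)$ lies in an area, or if the helpers contribute at least 1. Assume that neither holds.

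If an area contains $b(v,l,r)$ and $b(v,l',r)$, then it contains their red midpoint. With predictions $p$ and $p'$ at the two ends, these three points contribute

$$p^2+p'^2+\Bigl(1-\frac{p+p'}2\Bigr)^2\ge\frac23 .$$

Four blue helpers with the same $r$ in one area would give two disjoint triples, which contribute more than 1. So each area contains at most six blue helpers of $v$.

Consequently, for at least $L-6M'\ge5/\delta^2$ indices $l$, both $b=b(v,l,\frac13)$ and $b'=b(v,l,\frac23)$ lie outside all areas. One of these indices has $f_0(b)^2+f_0(b')^2\le\delta^2/5$. Since $\Phi(v)=2b-b'$, the Cauchy–Schwarz inequality gives $|f_0(\Phi(v))|\le\delta$. Thus $\Phi(v)$ contributes at least $(1-\delta)^2$.

In all cases $SSE\ge(1-\delta)^3|V|>(k-\eta)B$. ∎

Since $OPT_M\le OPT_1$, Theorems 1 and 3 give the threshold.

**Corollary 1.** *Fix $M\ge1$, and let $\alpha(d,M)$ be the infimum of the ratios achievable for CALR in polynomial time. If $\mathrm P\ne\mathrm{NP}$, then $d-2\le\alpha(d,M)\le d$ for all $d\ge17$. If the UGC holds as well, then $\alpha(d,M)=d$ for all $d\ge15$.*

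The NO case uses only that the areas are convex and share no data point. This is the form of disjointness imposed by the mixed integer program of [13], so passing to that program does not avoid the lower bound.

Corollary 1 also holds for minimizing the number of points misclassified by one convex set. The YES model predicts only 0 and 1, which gives the lower bound. For the upper bound, run Algorithm 1 for every $o$ and compare the results with the empty set.

## 5 Conclusion and Future Work

This paper determines how far efficient algorithms for CALR can go without separability. For fixed $d$ and $M$, every ratio above $d$ is achievable in polynomial time. Every ratio below $d-2$ is NP-hard for $d\ge17$, and under the UGC every ratio below $d$ is NP-hard for $d\ge15$. A fixed number of additional areas does not help.

Three questions remain. First, the threshold is not determined here for $2\le d\le14$. An admissible diagram needs $ts\ge2t+2s-1$, so Lemma 4 does not apply in these dimensions. Second, the reduction that avoids the UGC spends two cells on its last row, and it would be interesting to remove this loss. Third, the exponent in the running time of apxCALR grows with $d$ and $M$, so Theorem 1 does not cover the case in which $M$ is part of the input.

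# Appendix

## A Rows and Columns for Theorem 2

Both cases of Theorem 2 use the same rows and columns. In the appendices, $s=s_1\ge\dots\ge s_t$ are the row lengths of $\Delta_k$, so $\sum_is_i=k$ and $s\le k/2$.

For a finite set $\Sigma$, let $\mu_p$ be the distribution of a random subset that contains each element independently with probability $p$. If a family $\mathcal F$ is closed under taking subsets, then $\mu_p(\mathcal F)$ is nonincreasing in $p$.

Given $q_1,\dots,q_m\in[0,1]$, lay arcs of these lengths end to end on a circle of length 1 and draw a uniform point. This *arc coupling* produces events of probabilities $q_1,\dots,q_m$. If $\sum_iq_i\ge1$, at least one of them occurs.

The next lemma is a variant of the intersecting-family lemma in [4, Lemma 2.5] with several biases. Its proof uses Marton's sequential coupling [14].

**Lemma 6.** *Let $a_1,\dots,a_m>0$ have sum 1, and let $p_i=a_i+\gamma<1$ with $\gamma>0$. If $\mathcal F_i\subseteq2^\Sigma$ and $\mu_{p_i}(\mathcal F_i)\ge c>0$ for all $i$, then there are $F_i\in\mathcal F_i$ whose union misses at most $m\ln(1/c)/(2\gamma^2)$ elements of $\Sigma$.*

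*Proof.* Let $F_i$ have distribution $\mu_{p_i}$ conditioned on $\mathcal F_i$. Order $\Sigma$, and let $q_{i,\sigma}$ be the probability that $\sigma\in F_i$ given the earlier coordinates of $F_i$. The chain rule for relative entropy and Pinsker's inequality give

$$2\sum_\sigma\mathbb E(q_{i,\sigma}-p_i)^2\le\ln(1/c).$$

Generate all $F_i$ together, one coordinate at a time, by arc couplings with fresh randomness. Each $F_i$ keeps its distribution. If $\sigma$ is missed, then $\sum_iq_{i,\sigma}<1$, so $q_{i,\sigma}<p_i-\gamma$ for some $i$. The expected number of missed elements is therefore at most $m\ln(1/c)/(2\gamma^2)$. ∎

**Columns.** Fix a rational $\gamma$ with $0<\gamma\le\min\{\eta/6,1/12\}$. Choose a finite set $\Omega$ and a subset $W$ such that

$$|W|=4\gamma|\Omega|,\qquad2\gamma|\Omega|\ge\frac{k\ln(2/\varepsilon)}{2\gamma^2}.$$

Let $Q$ index a list of sets $U_u$ with $W\subseteq U_u\subseteq\Omega$. Repeat sets in the list so that, for uniform $u\in Q$, the set $U_u\setminus W$ has distribution $\mu_{1/k+\gamma}$ on $\Omega\setminus W$. The set $Q$ depends only on $k$, $\gamma$ and $\varepsilon$. Put

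$$c=\tfrac{\varepsilon}{2}\,|Q|^{-s}.$$

**Rows.** Each reduction has variables $x$ with label sets $\Sigma_x$ of constant size. The rows of $x$ are the pairs $\tau=(x,\omega)$ with $\omega:\Sigma_x\to\Omega$. All rows of one variable may be repeated equally often. For a row $\tau=(x,\omega)$ and a column $u$, put

$$D(\tau,u)=\omega^{-1}(U_u)\subseteq\Sigma_x .$$

A label $\sigma$ of $x$ *selects* the cell $(\tau,u)$ if $\sigma\in D(\tau,u)$. Among the cells in the rows of $x$, the fraction selected by any one label is

$$\mathbb E_u|U_u|/|\Omega|\le1/k+5\gamma. \tag{3}$$

When columns $u_1,\dots,u_s$ are given, write $D_i(\tau)=\bigcup_{j\le s_i}D(\tau,u_j)$.

**Lemma 7.** *Let $I\subseteq T\times Q$ have density at least $\varepsilon$. There are columns $u_1,\dots,u_s$ and a set $S\subseteq T$ of density at least $c$ such that $S\times\{u_1,\dots,u_s\}\subseteq I$ and the following holds. Let $c_x$ be the density of $S$ among the rows of $x$. Let $\mathcal F_{x,i}$ consist of all subsets of the sets $D_i(\tau)$, where $\tau\in S$ is a row of $x$. Then*

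$$\mu_p(\mathcal F_{x,i})\ge c_x\qquad\text{for all }x,\ i\in[t]\text{ and }0\le p\le s_i/k+\gamma .$$

*Proof.* At least an $\varepsilon/2$ fraction of the rows meet $I$ in at least an $\varepsilon/2$ fraction of the columns. Fix such a row $\tau$. Apply Lemma 6, with all $a_i=1/k$, to $k$ copies of the family $\{U_u\setminus W\mid(\tau,u)\in I\}$. It gives $k$ columns whose sets cover at least $(1-6\gamma)|\Omega|$ elements outside $W$.

Order these columns greedily, each time adding as many new elements as possible. The increments are nonincreasing, so the first $j$ columns cover at least a $j/k$ fraction of these elements. For $j\le s\le k/2$, this gives

$$\frac{|U_{u_1}\cup\dots\cup U_{u_j}|}{|\Omega|}\ge4\gamma+\frac jk(1-6\gamma)\ge\frac jk+\gamma .$$

By the pigeonhole principle, one tuple $(u_1,\dots,u_s)$ arises in this way for a set $S$ of rows of density at least $c$.

For a uniform row $\tau$ of $x$, the set $D_i(\tau)$ has distribution $\mu_{p^*}$, where $p^*=|U_{u_1}\cup\dots\cup U_{u_{s_i}}|/|\Omega|\ge s_i/k+\gamma$. Hence $\mu_{p^*}(\mathcal F_{x,i})\ge c_x$, and monotonicity completes the proof. ∎

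## B Proof of Theorem 2 under the Unique Games Conjecture

This appendix treats $\Delta=\Delta_k$. The use of Russo's formula together with Friedgut's theorem comes from [5, 11]. Two known results are quoted without proof.

A *unique game* is a bipartite multigraph with sides $\mathcal X$ and $\mathcal Z$, with a permutation $\pi_a$ of a label set $\Sigma$ on every edge $a=(x,z)$. A labeling $\lambda$ satisfies $a$ if $\pi_a(\lambda(x))=\lambda(z)$.

**Lemma 8 (Khot and Regev [11, Section 3]).** *Assume the UGC. For every $\zeta>0$ there is a label set $\Sigma$ for which the following cases are NP-hard to distinguish, on games where all vertices of $\mathcal X$ have the same positive degree.*

*YES: Some labeling satisfies all edges incident to some set $\mathcal X_0\subseteq\mathcal X$ of density at least $1-\zeta$.*

*NO: No labeling satisfies more than a $\zeta$ fraction of the edges.*

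For $\mathcal F\subseteq2^\Sigma$, let $\operatorname{Inf}_p(\mathcal F)$ be the expected number, for $F\sim\mu_p$, of elements $\sigma$ such that exactly one of $F\cup\{\sigma\}$ and $F\setminus\{\sigma\}$ lies in $\mathcal F$.

**Lemma 9 (Russo [16] and Friedgut [8]; see also [5]).**

*(1) If $\mathcal F$ is closed under taking subsets, then $\operatorname{Inf}_p(\mathcal F)=-\frac{d}{dp}\mu_p(\mathcal F)$.*

*(2) For all $p_0,\kappa,K>0$ there is $J$ such that the following holds for $p\in[p_0,1-p_0]$. If $\operatorname{Inf}_p(\mathcal F)\le K$, then the indicator of $\mathcal F$ agrees with a Boolean function of at most $J$ coordinates outside a set of $\mu_p$-measure at most $\kappa$.*

**Construction.** Put $\kappa=c^2/(7t)$. Take $J\ge1$ from Lemma 9 for $p_0=1/k$ and $K=1/(\gamma\kappa)$. Take a game from Lemma 8 with $\zeta=\min\{\gamma,\kappa/J^2\}$.

The rows are those of the variables $x\in\mathcal X$, without repetition. List the frame $(\tau_1,\dots,\tau_t;u_1,\dots,u_s)$ if there are $z\in\mathcal Z$ and edges $a_i=(x_i,z)$ such that $\tau_i$ is a row of $x_i$ and

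$$\bigcup_{i=1}^t\pi_{a_i}(D_i(\tau_i))=\Sigma. \tag{4}$$

This takes polynomial time.

**YES case.** Take all cells in the rows of variables outside $\mathcal X_0$, and the cells selected by $\lambda(x)$ for each $x\in\mathcal X_0$. By (3), this set has density at most $1/k+6\gamma\le1/k+\eta$.

Consider a frame. If some $x_i\notin\mathcal X_0$, the set meets its trace. Otherwise, applying (4) to $\lambda(z)$ gives $\lambda(x_i)\in D_i(\tau_i)$ for some $i$, so a cell of the trace is selected.

**NO case.** Let $I$ have density at least $\varepsilon$, and apply Lemma 7. Then $\mathbb E_xc_x\ge c$.

Fix $i\in[t]$. By Lemma 9(1) and the mean value theorem, some $p_i\in[s_i/k,\ s_i/k+\gamma]$ satisfies

$$\mathbb E_x\operatorname{Inf}_{p_i}(\mathcal F_{x,i})\le1/\gamma .$$

Norms, means and variances of functions with index $i$ refer to $\mu_{p_i}$. All but a $\kappa$ fraction of the variables have influence at most $K$. For these, let $h_{x,i}$ be the function from Lemma 9(2), and let $L_{x,i}$ be its set of coordinates. For the others, put $h_{x,i}=0$ and $L_{x,i}=\emptyset$. Then

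$$\mathbb E_x\|\mathbf 1_{\mathcal F_{x,i}}-h_{x,i}\|_2^2\le2\kappa. \tag{5}$$

Draw $z$ with probability proportional to its degree. A uniform edge at $z$ is then a uniform edge of the game, and its other end is uniform in $\mathcal X$. Averaging over the edges $a=(x,z)$ at $z$, define

$$g_{z,i}(F)=\mathbb E_a\mathbf 1_{\mathcal F_{x,i}}(\pi_a^{-1}F),\qquad\bar h_{z,i}(F)=\mathbb E_ah_{x,i}(\pi_a^{-1}F).$$

Let $a=(x,z)$ and $a'=(x',z)$ be independent edges at the random vertex $z$. Let $\rho$ be the probability that $\pi_a(L_{x,i})$ meets $\pi_{a'}(L_{x',i})$. Functions of disjoint sets of coordinates are uncorrelated, so $\mathbb E_z\operatorname{Var}(\bar h_{z,i})\le\rho$.

To bound $\rho$, label each $x$ by a random element of $L_{x,i}$. Independently, label each $z$ by a random element of $\pi_{a'}(L_{x',i})$ for a random edge $a'$ at $z$. Use any label when a list is empty. In expectation this satisfies at least a $\rho/J^2$ fraction of the edges. Hence $\rho\le J^2\zeta\le\kappa$.

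By (5) and Jensen's inequality,

$$\mathbb E_z\operatorname{Var}(g_{z,i})\le2\,\mathbb E_z\operatorname{Var}(\bar h_{z,i})+2\,\mathbb E_z\|g_{z,i}-\bar h_{z,i}\|_2^2\le6\kappa .$$

Let $c_z$ be the average of $c_x$ over the edges at $z$. By Lemma 7, the mean of every $g_{z,i}$ is at least $c_z$. Since $\mathbb E_zc_z^2\ge c^2>6t\kappa$, some $z$ satisfies $\sum_i\operatorname{Var}(g_{z,i})<c_z^2$. For this $z$, Chebyshev's inequality gives

$$\sum_{i=1}^t\mu_{p_i}\{F\mid g_{z,i}(F)=0\}<1 .$$

As $\sum_ip_i\ge1$, independent arc couplings in the coordinates produce sets $F_i\sim\mu_{p_i}$ whose union is always $\Sigma$. By the union bound, some outcome has $g_{z,i}(F_i)>0$ for all $i$.

Thus for each $i$ there are an edge $a_i=(x_i,z)$ and a row $\tau_i\in S$ of $x_i$ with $F_i\subseteq\pi_{a_i}(D_i(\tau_i))$. These rows satisfy (4), and the trace of their frame lies in $I$. ∎

## C Proof of Theorem 2 without the Unique Games Conjecture

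This appendix treats $\Delta=\Delta_k^+$, which has $t+1$ rows. Once Lemmas 6 and 7 are available, the decoding follows [4].

**Lemma 10 (Dinur, Guruswami, Khot and Regev [4, Definition 3.2 and Theorem 3.3]).** *Fix $\ell\ge2$ and $\zeta>0$. Consider systems with layers of variables $\mathcal X_1,\dots,\mathcal X_\ell$, one label set of constant size for each layer, and constraints $\pi:\Sigma_x\to\Sigma_{x'}$ from earlier to later layers. Such a constraint requires $\pi(\lambda(x))=\lambda(x')$. It is NP-hard to distinguish the following cases.*

*YES: Some labeling satisfies all constraints.*

*NO: For any two layers, no labeling satisfies more than a $\zeta$ fraction of the constraints between them.*

*The systems also have the following property for every $\delta>0$. Given subsets of density at least $\delta$ in $\lceil2/\delta\rceil$ different layers, some two of these subsets span at least a $\delta^2/4$ fraction of the constraints between their layers.*

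**Construction.** Put

$$b=\Bigl\lceil\frac{t\ln(2/c)}{2\gamma^2}\Bigr\rceil,\qquad r=\bigl\lceil(4\gamma)^{-b}\ln(2/c)\bigr\rceil,\qquad\ell=\lceil4/c\rceil\lceil8/c\rceil .$$

Take a system from Lemma 10 with $\zeta<c^2/(64rb^2)$. Repeat the rows, equally often within each layer, so that all layers have the same number of rows. The size stays polynomial because $\ell$ is constant.

For every constraint $\pi$ from $x$ to $x'$, list each frame $(\tau_1,\dots,\tau_{t+1};u_1,\dots,u_s)$ in which $\tau_1,\dots,\tau_t$ are rows of $x$, the row $\tau_{t+1}$ belongs to $x'$, and

$$\pi\Bigl(\Sigma_x\setminus\bigcup_{i=1}^tD_i(\tau_i)\Bigr)\subseteq D(\tau_{t+1},u_1). \tag{6}$$

**YES case.** Take the cells selected by a satisfying labeling $\lambda$. By (3), their density is at most $1/k+\eta$. In any frame, either $\lambda(x)\in D_i(\tau_i)$ for some $i\le t$, or (6) gives $\lambda(x')\in D(\tau_{t+1},u_1)$. In both cases a cell of the trace is selected.

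**NO case.** Suppose that $I$ has density at least $\varepsilon$ and contains no trace. Apply Lemma 7, and call $x$ *good* if $c_x\ge c/2$.

The density of good variables, averaged over the layers, is at least $c/2$. So it is at least $c/4$ in at least $c\ell/4\ge\lceil8/c\rceil$ layers. By Lemma 10, there are two layers between which at least a $c^2/64$ fraction of the constraints join good variables. Only these constraints are considered below.

For each good $x$ in the earlier layer, apply Lemma 6 to $\mathcal F_{x,1},\dots,\mathcal F_{x,t}$ with $a_i=s_i/k$. It gives rows $\tau_1,\dots,\tau_t\in S$ of $x$ such that

$$B_x=\Sigma_x\setminus\bigcup_{i=1}^tD_i(\tau_i)$$

has at most $b$ elements.

Fix a good $x'$ in the later layer, and consider the sets $\pi(B_x)$ over its constraints from good variables $x$. No row $(x',\omega)\in S$ can map one of these sets into $W$. Otherwise $W\subseteq U_{u_1}$ would give (6), and $I$ would contain a trace. In particular, all these sets are nonempty.

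A uniform $\omega$ maps each of them into $W$ with probability at least $(4\gamma)^b$, independently for disjoint sets. If $m$ of them are pairwise disjoint, then

$$c/2\le\bigl(1-(4\gamma)^b\bigr)^m,$$

so $m\le r$. Let $L_{x'}$ be the union of a maximal disjoint subfamily. It has at most $rb$ elements and meets every one of the sets $\pi(B_x)$.

Label each good $x$ by a random element of $B_x$, and each good $x'$ by a random element of $L_{x'}$. Use any label when a list is empty or undefined. Every constraint between good variables is satisfied with probability at least $1/(rb^2)$. Some labeling therefore satisfies at least a fraction $c^2/(64rb^2)>\zeta$ of the constraints between the two layers. This contradicts the NO case and completes the proof of Theorem 2. ∎
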